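\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consistent Feature Extraction Across Heterogeneous Sources\\ Without Local Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data collected from several sources often share some principal components but not others. Li, Zeng, Li and Li (2026) proved that their Feature Extraction procedure consistently recovers the number of spikes in each source, and the number and positions of the shared ones. Their proof rests on eigenvector estimates derived from the anisotropic local law. We give a short proof under the same assumptions that needs no local law, no isotropic delocalization and no truncation. It has two main steps. First, a scalar martingale locates the edge of the sample spectrum to within $n^{-1/2}$. Second, the min--max principle, applied to a single deterministic perturbation, turns this coarse eigenvalue estimate into the sharp bound $O_P(n^{-1/2})$ for the inner product of edge eigenvectors from independent samples. The only spectral results we cite are the Marchenko--Pastur theorem, without a rate, and the description of its support. The argument also admits a wider range of thresholds.
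\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often applied to several data sets whose populations agree in some leading directions and differ in others. Methods for this setting, such as that of \citet{Shi}, typically take the numbers of shared and private directions as inputs. \citet{Li} introduced \emph{Feature Extraction} (FE), which estimates these numbers from inner products of sample eigenvectors. It first counts the spikes of each source by comparing two halves of the sample, and then matches spike eigenvectors across sources. Their main theorem (Theorem~\ref{th2} below) states that FE finds the number and the positions of the common features with probability tending to one. It relies on their consistency theorem for the count (Theorem~\ref{th1}). We prove both.

The thresholds in FE shrink polynomially with the sample size $n$. First-order limits of eigenvector alignments, like those used for related estimators by \citet{Chandak} and \citet{Yoon}, therefore do not suffice. The hard case concerns the first eigenvectors after the spikes, whose eigenvalues are not separated from the bulk. If the data have twelve moments, one must show that two such eigenvectors from independent samples have inner product below $n^{-1/2+\varepsilon_0}$, for arbitrarily small $\varepsilon_0>0$.

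The first line of related work obtains such bounds from local laws. \citet{Li} condition on one half-sample and apply the results of \citet{Ding} to the other. Those results bound the component of an edge eigenvector in every fixed direction, and they build on the anisotropic theory of \citet{BKYY} and \citet{KY}. Dynamical proofs of the anisotropic local law were recently given by \citet{MM} and \citet{MYZ}, under stronger tail assumptions than are made here. Both combine an optimal averaged local law with a further argument for individual directions.

The second line follows the trace of a resolvent while the matrix is built up. The barrier method of \citet{BSS} was adapted to random samples by \citet{SV}. \citet{CT} reached the Marchenko--Pastur edges for isotropic populations by inserting extra ``regularity shifts'' of the barrier; a quantitative sub-Gaussian version appears in \citet{Tail}. For complex spectral parameters, the corresponding idea is the method of characteristics \citep{Pastur}, used in random form by \citet{vSW}. Our Lemmas~\ref{lem:flow}--\ref{lem:lower} adapt these two techniques.

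Our main observation is that eigenvalue estimates of this elementary kind already settle the eigenvector problem. Let $\hat u,\hat u'$ be edge eigenvectors of independent sample covariance matrices $S,S'$. Adding a small deterministic matrix $B\succeq0$ with $\tr B\le\sqrt n$ moves the edge of $S$ by only $O_P(n^{-1/2})$, and so $\hat u^\top B\hat u=O_P(n^{-1/2})$. In a fixed direction this bounds the component of $\hat u$ by $n^{-1/4}$, which is far from delocalization. In $\ip{\hat u}{\hat u'}$, however, two such factors multiply. Taking for $B$ a truncated multiple of $\E\,\hat u\hat u^\top$ makes this exact.

\textbf{Contributions.} The estimators and their consistency are due to \citet{Li}. We contribute the following.
\begin{enumerate}
\item We reduce the inner product of independent edge eigenvectors to the location of the edge at precision $n^{-1/2}$, by a few lines of linear algebra (Lemma~\ref{lem:bulk}).
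\item We prove both theorems from the four classical facts in Section~\ref{sec:prelim}. Every estimate on individual sample eigenvalues and eigenvectors, including the absence of spurious outliers, is proved here.
\item We show that any thresholds tending to zero more slowly than $n^{-1/2}$ are valid, for every moment exponent $a>4$.
\end{enumerate}

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:method} recalls FE. Section~\ref{sec:asym} states the cited facts, the assumptions and the theorems. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the proofs.

\section{Model Setup for Multi-Source Data}\label{sec:setup}

The number $K$ of sources is fixed. Source $k$ supplies a data matrix $X_k\in\mathbb R^{p\times n_k}$, with population and sample covariance matrices
\[
\Sigma_k=\sum_{j=1}^p\lambda_{kj}u_{kj}u_{kj}^\top,\qquad
S_k=\frac1{n_k}X_kX_k^\top=\sum_{j=1}^p\hat\lambda_{kj}\hat u_{kj}\hat u_{kj}^\top .
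\]
Eigenvalues are listed in decreasing order, and orthonormal eigenvectors are chosen by a fixed measurable rule. The first $r_k$ eigenvalues of $\Sigma_k$ are the \emph{spikes} and the others form the \emph{bulk}. We write $[r]=\{1,\dots,r\}$.

\begin{definition}[Common feature]
A common feature is a tuple $(j_1,\dots,j_K)\in[r_1]\times\dots\times[r_K]$ for which $u_{1j_1},\dots,u_{Kj_K}$ agree up to sign. The number of common features is $r_{\mathrm s}$, and the set of their $k$th coordinates is $\mathcal A_k^{\mathrm s}$.
\end{definition}

\section{Methodology}\label{sec:method}

This section recalls the two estimators of \citet{Li}.

\subsection{Estimation of the Number of Spikes}

Draw two disjoint sets of $h_k=\lfloor n_k/2\rfloor$ columns of $X_k$, independently of the data, and let $\hat u_{kj}^{(1)},\hat u_{kj}^{(2)}$ be the $j$th eigenvectors of their sample covariance matrices. Let $\bar I_{k,j}$ be the average of $|\ip{\hat u_{kj}^{(1)}}{\hat u_{kj}^{(2)}}|$ over a fixed number $m$ of such splits. Given a threshold $\varepsilon(n_k)$, the eigenvector-based spike count (ESC) is
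\[
\hat r_k=\min\bigl\{l\ge0:\ \max(\bar I_{k,l+1},\bar I_{k,l+2})<\varepsilon(n_k)\bigr\}.
\]

\subsection{Identification of Common Features}

For $j\le\hat r_k$, define the correction factor $\theta_{kj}>0$ by
\begin{equation}\label{eq:theta}
\theta_{kj}^2=-\frac{\hat m_k(\hat\lambda_{kj})}{\hat\lambda_{kj}\,\hat m_k'(\hat\lambda_{kj})},\qquad
\hat m_k(z)=-\frac{1-(p-\hat r_k)/n_k}{z}+\frac1{n_k}\sum_{l>\hat r_k}\frac1{\hat\lambda_{kl}-z}.
\end{equation}
Given a threshold $\gamma_n$, retain the tuples $(j_1,\dots,j_K)\in[\hat r_1]\times\dots\times[\hat r_K]$ that satisfy
\begin{equation}\label{eq:match}
\frac{|\ip{\hat u_{kj_k}}{\hat u_{k+1,j_{k+1}}}|}{\theta_{kj_k}\theta_{k+1,j_{k+1}}}>1-\gamma_n,
\qquad k=1,\dots,K-1 .
\end{equation}
Their number is $\hat r_{\mathrm s}$, and the set of their $k$th coordinates is $\widehat{\mathcal A}_k^{\mathrm s}$.

\section{Asymptotic Properties}\label{sec:asym}

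\subsection{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms, and ESD for empirical spectral distribution. Let $c>0$, and let $H\ne\delta_0$ be a compactly supported law on $[0,\infty)$. The companion Marchenko--Pastur law $\underline F_{c,H}$ is the law whose Stieltjes transform $\underline m(z)=\int(x-z)^{-1}\,d\underline F_{c,H}(x)$ is, for $z\in\mathbb C_+$, the unique solution in $\mathbb C_+$ of $z=-1/\underline m+c\int t(1+t\underline m)^{-1}\,dH(t)$. For $x>\max\supp H$, put
\[
\psi_{c,H}(x)=x+cx\int\frac{t\,dH(t)}{x-t},\qquad\text{so that}\qquad
\psi_{c,H}'(x)=1-c\int\frac{t^2\,dH(t)}{(x-t)^2}.
\]
We use four classical facts. In them, the vector $w$ and the $p\times n$ matrix $W$ have i.i.d.\ real entries with mean zero, variance one and finite $a$th moment, where $a\ge4$.
\begin{enumerate}
\item[(F1)] For every deterministic complex matrix $A$, $\|w^\top Aw-\tr A\|_{a/2}\le C\|A\|_F$, where $C$ depends only on $a$ and the $a$th moment \citep[Lemma~B.26]{BS}.
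\item[(F2)] If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th one, all being square integrable, then $\|f-\E f\|_2^2\le\sum_i\|f-f_i\|_2^2$. This is the Efron--Stein inequality \citep[Theorem~3.1]{BLM}.
\item[(F3)] If $p/n\to c$ and the ESD of a deterministic $\Sigma\succeq0$ converges weakly to $H$, then the ESD of $n^{-1}W^\top\Sigma W$ converges weakly in probability to $\underline F_{c,H}$ \citep{Sil}.
\item[(F4)] If $\psi_{c,H}'(\alpha)=0$ with $\alpha>\max\supp H$, then $\psi_{c,H}(\alpha)=\max\supp\underline F_{c,H}$, and $\underline m(\psi_{c,H}(x))=-1/x$ for all $x\ge\alpha$ \citep[Section~4]{SC}.
\end{enumerate}

\subsection{Consistency of the spike count}

All assumptions are those of \citet{Li}.

\begin{assumption}\label{a1}
$X_k=\Sigma_k^{1/2}W_k$, where the entries of $W_1,\dots,W_K$ are i.i.d.\ with mean zero, variance one and finite $a$th absolute moment for some $a>4$.
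\end{assumption}

\begin{assumption}\label{a2}
As $p\to\infty$, $p/n_k\to c_k>0$ and $\max_kp/n_k<c_0<\infty$. We set $n=\min_kn_k$.
\end{assumption}

\begin{assumption}\label{a3}
Each $\Sigma_k$ is positive definite with bounded norm, and its ESD converges weakly to a law $H_k$ with compact support in $(0,\infty)$. The integer $r_k$ is fixed, $\operatorname{dist}(\lambda_{k,r_k+1},\supp H_k)\to0$, and for some $d_0>0$,
\begin{equation}\label{eq:sep}
\min_{j\le r_k}(\lambda_{kj}-\lambda_{k,j+1})>d_0,\qquad \psi_{2c_0,H_k}'(\lambda_{kr_k})>d_0 .
\end{equation}
Let $\underline m_{0,k}$ and $\lambda_{+,k}$ be the Stieltjes transform and the right edge of the companion law formed from the ratio $(p-r_k)/n_k$ and the ESD of the bulk of $\Sigma_k$. For some $\tau>0$ and all large $p$,
\begin{equation}\label{eq:reg}
1+\lambda_{k,r_k+1}\,\underline m_{0,k}(\lambda_{+,k})\ge\tau .
\end{equation}
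\end{assumption}

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a3}, if $\varepsilon(n_k)\to0$ and $\sqrt{n_k}\,\varepsilon(n_k)\to\infty$, then $\Prob(\hat r_k=r_k)\to1$ for $k=1,\dots,K$.
\end{theorem}

\subsection{Consistent identification of common features}

\begin{assumption}\label{a4}
For some $\eta\in(0,1)$ and all $k\ne k'$, $j\le r_k$ and $l\le r_{k'}$, either $u_{kj}=\pm u_{k'l}$ or $|\ip{u_{kj}}{u_{k'l}}|\le1-\eta$.
\end{assumption}

\begin{theorem}[Common rank and locations]\label{th2}
Under Assumptions~\ref{a1}--\ref{a4}, let $\hat r_k$ be as in Theorem~\ref{th1}, and let $\gamma_n\to0$ and $\sqrt n\,\gamma_n\to\infty$. Then
\[
\Prob\bigl(\hat r_{\mathrm s}=r_{\mathrm s}\ \text{ and }\ \widehat{\mathcal A}_k^{\mathrm s}=\mathcal A_k^{\mathrm s}\text{ for all }k=1,\dots,K\bigr)\to1 .
\]
\end{theorem}

\begin{remark}
\citet{Li} state the theorems for $\varepsilon(n)=n^{\varepsilon_0}(n^{-1/2}+\phi^{3/2})$ and $\gamma_n=n^{\varepsilon_0}\phi$, where $\phi=n^{2/a-1/2}$ and $0<\varepsilon_0<1/2-2/a$. These sequences satisfy our conditions for every $a>4$ and every such $\varepsilon_0$, so their statements are covered in full.
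\end{remark}

\section{Conclusion}\label{sec:concl}

The consistency of FE needs only coarse spectral information. The bulk eigenvectors are controlled by the position of the edge to within $n^{-1/2}$, and the spike eigenvectors by one leave-one-out identity. The argument does not give edge rigidity at scale $n^{-2/3}$ or optimal delocalization in a fixed direction, and neither theorem requires them. It also shows that the thresholds can be chosen without knowing $a$.

\appendix
\section{Proofs}\label{app}

In Sections~\ref{app:reg} and~\ref{app:lem} we consider one source or one half-sample. We drop the index $k$ and let $n\in\{n_k,h_k\}$ be the sample size, so that $S=n^{-1}\sum_{i\le n}\Sigma^{1/2}w_iw_i^\top\Sigma^{1/2}$. The $j$th largest eigenvalue of a symmetric matrix is $\mu_j(\cdot)$. The letters $c,C$ denote positive constants, $n$ is large, and ``w.h.p.'' means with probability tending to one.

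\subsection{Regularity of the edge}\label{app:reg}

Let $\Lambda=\operatorname{diag}(\lambda_{r+1},\dots,\lambda_p)$ and $V=[u_{r+1},\dots,u_p]$. Define $\alpha>\lambda_{r+1}$, $\beta$ and $\lambda_+$ by
\begin{equation}\label{eq:alpha}
\frac1n\tr\Lambda^2(\alpha-\Lambda)^{-2}=1,\qquad
\beta=1+\frac1n\tr\Lambda(\alpha-\Lambda)^{-1},\qquad \lambda_+=\alpha\beta .
\end{equation}
By (F4), $\lambda_+$ is the right edge of the bulk law, and \eqref{eq:reg} says that $1-\lambda_{r+1}/\alpha\ge\tau$ when $n=n_k$. Decreasing $n$ increases $\alpha$, so this also holds for $n=h_k$. From \eqref{eq:alpha} we get $\alpha\le\lambda_{r+1}(1+\sqrt{p/n})$ and, by Cauchy--Schwarz, $\beta\le1+\sqrt{p/n}$. Since $\liminf\lambda_{r+1}\ge\max\supp H>0$, it follows that
\begin{equation}\label{eq:D}
c\le\alpha\le C,\qquad 1\le\beta\le C,\qquad D:=\lambda_+-\beta\Lambda=\beta(\alpha-\Lambda)\succeq\tau\lambda_+I .
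\end{equation}

It suffices to prove the theorems along a further subsequence of any given subsequence. We therefore assume that $\alpha\to\alpha_*$ and that $\lambda_j\to\ell_j$ for $j\le r+1$. Let $c_*=\lim p/n\le2c_0$ and $\psi=\psi_{c_*,H}$, and let $\underline m$ be the Stieltjes transform of $\underline F_{c_*,H}$. As $\alpha_*>\ell_{r+1}\ge\max\supp H$, we may pass to the limit in \eqref{eq:alpha}. This gives $\psi'(\alpha_*)=0$ and $\lambda_+\to\lambda_*:=\psi(\alpha_*)$. The function $\psi'$ is increasing, and \eqref{eq:sep} gives $\ell_1>\dots>\ell_{r+1}$ and $\psi'(\ell_r)\ge d_0$. Hence $\ell_r>\alpha_*$, and by (F4) the points $\rho_j=\psi(\ell_j)$ satisfy
\begin{equation}\label{eq:rho}
\rho_1>\dots>\rho_r>\lambda_*=\max\supp\underline F_{c_*,H},\qquad 1+\ell_j\underline m(\rho_j)=0 .
\end{equation}

\subsection{Auxiliary lemmas}\label{app:lem}

\subsubsection*{Location of the edge}

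Given a deterministic $B\succeq0$, put $x_i=n^{-1/2}V^\top w_i$ and, for $0\le t\le n$,
\[
A_t=\Lambda^{-1/2}(V^\top BV-\lambda_+)\Lambda^{-1/2}+\sum_{i\le t}x_ix_i^\top,\qquad
s_t(z)=\frac1n\tr(z-A_t)^{-1}.
\]
Then $V^\top(S+B)V=\lambda_++\Lambda^{1/2}A_n\Lambda^{1/2}$. The range of $V$ has codimension $r$, so for $y\ge0$ the min--max principle gives
\begin{equation}\label{eq:transfer}
\begin{aligned}
\mu_1(A_n)\le y\ &\Longrightarrow\ \mu_{r+1}(S+B)\le\lambda_++\|\Sigma\|y,\\
\mu_j(A_n)\ge-y\ &\Longrightarrow\ \mu_j(S+B)\ge\lambda_+-\|\Sigma\|y .
\end{aligned}
\end{equation}
We reveal the observations one at a time, with $\mathcal F_t=\sigma(w_1,\dots,w_t)$, and we set
\[
\omega_t=n-t+\sqrt n .
\]
The first lemma says that shifting $z$ by $1/\{n(1-s_t(z))\}$ nearly cancels the effect of the next observation on $s_t(z)$.

\begin{lemma}\label{lem:flow}
Let $T\le n$ be a stopping time. For $t<T$, let $z_t\in\mathbb C\setminus\spec A_t$ be $\mathcal F_t$-measurable, put $b_t=s_t(z_t)$, and suppose that
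\begin{equation}\label{eq:adm}
|1-b_t|\ge c,\qquad \|(z_t-A_t)^{-1}\|_F^2\le Cn^2/\omega_t .
\end{equation}
Define
\[
\tilde z_{t+1}=z_t+\frac1{n(1-b_t)},\qquad
q_t=x_{t+1}^\top(\tilde z_{t+1}-A_t)^{-1}x_{t+1},\qquad
E_t=\sum_{i<t}\bigl\{s_{i+1}(\tilde z_{i+1})-b_i\bigr\}.
\]
Then w.h.p.\ $|q_t-b_t|\le|1-b_t|/2$ and $\tilde z_{t+1}\notin\spec A_{t+1}$ for all $t<T$. Moreover,
\[
\max_{t\le T}|E_t|=O_P(n^{-1/4}),\qquad \frac1n\sum_{t\le T}|E_t|=O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_t$ with $t<T$, and drop the time indices. Let $R=(z_t-A_t)^{-1}$. Since $|\tilde z_{t+1}-z_t|\,\|R\|\le C\omega^{-1/2}\le1/2$, the matrix $\tilde R=(\tilde z_{t+1}-A_t)^{-1}$ exists and $\|\tilde R\|_F\le2\|R\|_F$. The identity $\tilde R-R=-R\tilde R/\{n(1-b)\}$ gives $\|\tilde R-R\|_F\le Cn/\omega$ and $|n^{-1}\tr\tilde R-b|\le C/\omega$. By (F1),
\begin{equation}\label{eq:qf}
\|q-b\|_{a/2}\le C\omega^{-1/2},\qquad
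\|n^{-1}x^\top\tilde R^2x\|_2\le Cn^{-2}\|\tilde R\|_F^2\le C/\omega .
\end{equation}
By Markov's inequality, the probability that $|q_t-b_t|>|1-b_t|/2$ for some $t<T$ is at most $C\sum_t\omega_t^{-a/4}$. This tends to zero because $a>4$. Outside this event $|1-q|\ge c$, so $\tilde z_{t+1}-A_{t+1}$ is invertible, and the Sherman--Morrison formula gives
\begin{align*}
s_{t+1}(\tilde z_{t+1})-b
&=\frac{x^\top\tilde R^2x}{n(1-q)}-\frac{\tr R\tilde R}{n^2(1-b)}\\
&=\frac{x^\top\tilde R^2x-n^{-1}\tr\tilde R^2}{n(1-b)}
+\frac{\tr(\tilde R-R)\tilde R}{n^2(1-b)}
+\frac{(q-b)\,x^\top\tilde R^2x}{n(1-q)(1-b)} .
\end{align*}
Call the first term on the last line $\xi_t$. The other two are bounded in modulus by
\[
e_t=C\omega^{-3/2}+C|q-b|\,|n^{-1}x^\top\tilde R^2x| .
\]
Define $\xi_t$ and $e_t$ by these formulas on all of $\{t<T\}$, and as zero elsewhere. By \eqref{eq:qf}, the $\xi_t$ are martingale differences with $\E|\xi_t|^2\le C\omega_t^{-2}$, and $\E e_t\le C\omega_t^{-3/2}$. Put $\Delta_t=\max_{l\le t}|\sum_{i<l}\xi_i|+\sum_{i<t}e_i$. Doob's inequality gives
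\[
\E\Delta_t\le C\Bigl(\sum_{i<t}\omega_i^{-2}\Bigr)^{1/2}+C\sum_{i<t}\omega_i^{-3/2}\le C\omega_t^{-1/2}.
\]
W.h.p.\ $|E_t|\le\Delta_t\le\Delta_n$ for all $t\le T$. Both bounds follow, since $\omega_n=\sqrt n$ and $\sum_t\omega_t^{-1/2}\le C\sqrt n$.
\end{proof}

We apply this lemma once on the real axis and once in the upper half-plane. The shift from $\tilde z_t$ to $z_t$ in the next proof is a regularity shift in the spirit of \citet{CT}.

\begin{lemma}\label{lem:upper}
If $B$ is deterministic, $0\preceq B\preceq(\tau\lambda_+/2)I$ and $\tr B\le\sqrt n$, then
\[
\mu_{r+1}(S+B)\le\lambda_++O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Start at $\tilde z_0=-\beta$. By \eqref{eq:D}, $\tilde z_0-A_0=\Lambda^{-1/2}(D-V^\top BV)\Lambda^{-1/2}\succ0$. The resolvent identity and \eqref{eq:alpha} give
\[
s_0(\tilde z_0)=n^{-1}\tr\Lambda D^{-1}+O(n^{-1}\tr B)=1-1/\beta+O(n^{-1/2}).
\]
Stop at the first time $T=t$ at which $t=n$, or $\tilde z_t\le\mu_1(A_t)$, or $s_t(\tilde z_t)>1-1/(2\beta)$. For $t<T$, let $z_t$ be the smallest $z\ge\tilde z_t$ with $|s_t'(z)|\le n/\omega_t$, and define $b_t$ and $\tilde z_{t+1}$ as in Lemma~\ref{lem:flow}. To the right of $\spec A_t$, the function $s_t$ is positive and decreasing, and $n|s_t'(z)|=\|(z-A_t)^{-1}\|_F^2$. So \eqref{eq:adm} holds.

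Put $\pi_t=s_t(\tilde z_t)-b_t\ge0$, $\Pi_t=\pi_0+\dots+\pi_t$ and $g_t=s_0(\tilde z_0)+E_t$. Telescoping gives
\[
s_t(\tilde z_t)=g_t-\Pi_{t-1}\quad(t\le T),\qquad b_t=g_t-\Pi_t\quad(t<T).
\]
By Lemma~\ref{lem:flow}, w.h.p.\ $g_t\le1-1/(2\beta)$ for all $t\le T$ and $q_t<1$ for all $t<T$. As $\tilde z_{t+1}>z_t>\mu_1(A_t)$, the inequality $q_t<1$ implies $\tilde z_{t+1}>\mu_1(A_{t+1})$. On this event, therefore, $T=n$ and $\mu_1(A_n)<\tilde z_n$.

It remains to bound $\tilde z_n$. Each regularity shift is repaid by the shorter steps that follow it. Indeed, $0<b_t\le g_t<1$ gives $\Pi_t\le1$ and
\[
\frac1{1-b_t}\le\frac1{1-g_t}-\Pi_t\le\beta+C\bigl(n^{-1/2}+|E_t|\bigr)-\Pi_t .
\]
Since $|s_t'|>n/\omega_t$ on $[\tilde z_t,z_t)$, the total shift is
\[
\sum_{t<n}(z_t-\tilde z_t)\le\sum_{t<n}\frac{\omega_t\pi_t}{n}
=\frac1n\sum_{t<n}\Pi_t+\frac{\Pi_{n-1}}{\sqrt n}.
\]
The sums of the $\Pi_t$ cancel, and we obtain
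\[
\tilde z_n=-\beta+\sum_{t<n}(z_t-\tilde z_t)+\frac1n\sum_{t<n}\frac1{1-b_t}
\le\frac C{\sqrt n}+\frac Cn\sum_{t<n}|E_t|=O_P(n^{-1/2}).
\]
Now apply \eqref{eq:transfer}.
\end{proof}

\begin{lemma}\label{lem:lower}
For each fixed $j$, $\hat\lambda_j\ge\lambda_+-O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Take $B=0$, and let $y\to0$ be any deterministic sequence with $\sqrt n\,y\to\infty$. By \eqref{eq:transfer}, it suffices to show that w.h.p.\ $A_n$ has at least $j$ eigenvalues in $[-10y,10y]$.

We have $-\beta-A_0=\Lambda^{-1}D\succeq\tau I$, and \eqref{eq:alpha} gives $s_0(-\beta)=1-1/\beta$ and $s_0'(-\beta)=-1/\beta^2$. Thus $s_0$ and $\Psi(z)=z+1/(1-s_0(z))$ are analytic and bounded on a disc of fixed radius about $-\beta$, and
\[
\Psi(-\beta)=\Psi'(-\beta)=0,\qquad \nu:=\Psi''(-\beta)=\beta^2s_0''(-\beta)+2/\beta\in[c,C].
\]
Put $\sigma=\sqrt{y/\nu}$, so that $n^{1/4}\sigma\to\infty$, and start at $z_0=-\beta+(1+\mathrm i)\sigma$. By Taylor's formula,
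\[
b_0=s_0(z_0)=1-\frac1\beta-\frac{(1+\mathrm i)\sigma}{\beta^2}+O(\sigma^2),\qquad \Psi(z_0)=\mathrm iy+O(\sigma^3).
\]
Use no regularity shifts, so that $z_{t+1}=\tilde z_{t+1}$. We compare $z_t$ with the straight line
\[
\zeta_t=z_0+\frac t{n(1-b_0)}=\Bigl(1-\frac tn\Bigr)z_0+\frac tn\Psi(z_0),
\qquad \im\zeta_t\ge c\sigma\Bigl(1-\frac tn+\sigma\Bigr)\ge\frac{c\sigma\omega_t}n .
\]
Stop at the first time $T=t$ at which $t=n$, or $|z_t-\zeta_t|>\frac12\im\zeta_t$, or $|s_t(z_t)-b_0|>\sigma$. For $t<T$ we have $|1-b_t|\ge c$ and
\[
\|(z_t-A_t)^{-1}\|_F^2=n|\im b_t|/\im z_t\le Cn^2/\omega_t ,
\]
so \eqref{eq:adm} holds. Lemma~\ref{lem:flow} gives, uniformly in $t\le T$,
\[
s_t(z_t)-b_0=E_t=o_P(\sigma),\qquad |z_t-\zeta_t|\le\frac Cn\sum_{i<t}|E_i|=o_P(\sigma^2).
\]
Hence $T=n$ w.h.p., $z_n=\mathrm iy+o_P(y)$, and $|\im s_n(z_n)|=(1+o_P(1))\sigma/\beta^2$. Uniformly in real $\mu$ we have $|z_n-\mu|/|\mathrm iy-\mu|=1+o_P(1)$. Therefore
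\[
\Phi(y):=\frac1n\sum_l\frac1{\mu_l(A_n)^2+y^2}
=(1+o_P(1))\frac{|\im s_n(z_n)|}{\im z_n}=\frac{1+o_P(1)}{\beta^2\sqrt{\nu y}} .
\]
The same holds with $4y$ in place of $y$. So $\Phi(y)/\Phi(4y)\to2$ and $\Phi(4y)\to\infty$ in probability. If fewer than $j$ eigenvalues of $A_n$ lie in $[-10y,10y]$, a termwise comparison gives $\Phi(y)\le\frac32\Phi(4y)+j/(ny^2)$. Since $ny^2\to\infty$, this event has probability tending to zero.
\end{proof}

\subsubsection*{Spike eigenvectors}

Define $\hat m$ and $\theta_j$ by \eqref{eq:theta}, with the true count $r$ and the sample size $n$. Let
\[
G(z)=(S-z)^{-1},\qquad F_j(z)=z\bigl(1+\lambda_j\hat m(z)\bigr).
\]
The next lemma is the leave-one-out computation of \citet{Sil}; compare \citet{HLNV}. We keep the empirical transform $\hat m$ in its statement. As a result $\theta_j$ appears directly, and no rate in (F3) is needed.

\begin{lemma}\label{lem:res}
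Let $j\le r$. Uniformly over deterministic unit vectors $v$ and over $z$ in a bounded set with $\kappa=|\im z|>0$,
\[
\E\bigl|u_j^\top v+F_j(z)\,u_j^\top G(z)v\bigr|\le Cn^{-1/2}\kappa^{-4}.
\]
\end{lemma}

\begin{proof}
Write $u=u_j$, $f=u^\top Gv$, $y_i=n^{-1/2}\Sigma^{1/2}w_i$ and $G_i=(S-y_iy_i^\top-z)^{-1}$. Put
\[
\chi_i=\frac1{1+y_i^\top G_iy_i},\qquad \chi_i'=\frac1{1+n^{-1}\tr\Sigma G_i},\qquad \bar\chi=\frac1n\sum_i\chi_i .
\]
For $x\ge0$, the imaginary part of $z/(x-z)$ is a nonnegative multiple of $\im z$. Hence $|\chi_i|,|\chi_i'|\le|z|/\kappa$. The Sherman--Morrison formula gives $G-G_i=-\chi_iG_iy_iy_i^\top G_i$, $Gy_i=\chi_iG_iy_i$ and $\chi_i=1-y_i^\top Gy_i$. Averaging the last identity,
\[
\bar\chi=1-p/n-(z/n)\tr G=-z\hat m(z)+O\bigl(1/(n\kappa)\bigr).
\]
As $|f|\le1/\kappa$, it suffices to bound $Z=u^\top v+(z-\lambda_j\bar\chi)f$. Conditionally on $G_i$, (F1) gives
\begin{equation}\label{eq:loo}
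\|\chi_i-\chi_i'\|_2\le\frac C{\sqrt n\,\kappa^3},\qquad
\|u^\top y_iy_i^\top G_iv\|_2\le\frac C{n\kappa},\qquad
\|f-u^\top G_iv\|_2\le\frac C{n\kappa^3}.
\end{equation}
Also $|\tr(G-G_i)|\le1/\kappa$, because $|1/\chi_i|\ge|\im y_i^\top G_iy_i|=\kappa\|G_iy_i\|^2$. By (F2), $f$ and $\bar\chi$ have standard deviations at most $Cn^{-1/2}\kappa^{-3}$. Both are bounded by $C/\kappa$, so $\|Z-\E Z\|_2\le Cn^{-1/2}\kappa^{-4}$.

For the mean, the identity $I+zG=SG$ gives
\[
Z=\sum_i\chi_i\bigl(u^\top y_iy_i^\top G_iv-n^{-1}\lambda_jf\bigr).
\]
In the $i$th term, replace $\chi_i$ by $\chi_i'$ and $f$ by $u^\top G_iv$. By \eqref{eq:loo}, this changes its mean by at most $Cn^{-3/2}\kappa^{-4}$. The new term has mean zero, since $y_i$ is independent of $G_i$ and $u^\top\E y_iy_i^\top=n^{-1}\lambda_ju^\top$. Thus $|\E Z|\le Cn^{-1/2}\kappa^{-4}$.
\end{proof}

\begin{lemma}\label{lem:spike}
Let $j\le r$, and choose the sign of $\hat u_j$ so that $\ip{\hat u_j}{u_j}\ge0$. Then $\hat\lambda_j\to\rho_j$ in probability, $\theta_j\ge c$ w.h.p., and for every unit vector $v$ independent of the sample,
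\[
\ip{\hat u_j}v=\theta_j\ip{u_j}v+O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The function $\hat m$ is the Stieltjes transform of the ESD of $n^{-1}W^\top\Sigma W$ with its $r$ largest eigenvalues moved to zero. Lemma~\ref{lem:upper} with $B=0$ gives $\hat\lambda_{r+1}\le\lambda_*+o_P(1)$. Together with (F3), this shows that $\hat m\to\underline m$ in probability, locally uniformly on $\{\operatorname{Re}z>\lambda_*\}$. In this half-plane $\underline m$ is nonreal off the axis and has positive derivative on it. By \eqref{eq:rho}, the limit $z(1+\ell_j\underline m(z))$ of $F_j$ therefore vanishes only at $\rho_j$, and its derivative there is positive.

Fix disjoint closed discs $\mathcal D_1,\dots,\mathcal D_r$ in the half-plane, with centres $\rho_1,\dots,\rho_r$ and radius $\delta$. By Rouch\'e's theorem, w.h.p.\ $F_j$ is analytic on $\mathcal D_j$, satisfies $|F_j|\ge c$ on $\partial\mathcal D_j$, and has exactly one zero $\hat\rho$ in $\mathcal D_j$. This zero is simple, is real by symmetry, and tends to $\rho_j$ in probability.

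We extract the eigenvector by a contour integral, as in \citet{Mestre}, with a weight that vanishes where the contour meets the real axis. Let $h(z)=\{1-(z-\rho_j)^2/\delta^2\}^4$, so that $|h(z)|=(2|\im z|/\delta)^4$ on $\partial\mathcal D_j$. By Lemma~\ref{lem:res}, applied conditionally on $v$,
\[
\E\oint_{\partial\mathcal D_j}|h|\,\bigl|u_j^\top v+F_j\,u_j^\top Gv\bigr|\,|dz|\le Cn^{-1/2}.
\]
Take $g(z)=1$ or $g(z)=z-\hat\rho$, and integrate $gh\,(u_j^\top v/F_j+u_j^\top Gv)$ around $\partial\mathcal D_j$. Any pole of $G$ on the contour is cancelled by $h$. The residue theorem gives
\begin{equation}\label{eq:residue}
\sum_{l:\,\hat\lambda_l\in\mathcal D_j}(gh)(\hat\lambda_l)\,\ip{u_j}{\hat u_l}\ip{\hat u_l}v
=\frac{(gh)(\hat\rho)}{F_j'(\hat\rho)}\,\ip{u_j}v+O_P(n^{-1/2}).
\end{equation}

For $g=1$ and $v=u_j$, the right side tends to a positive constant, so w.h.p.\ each of the $r$ discs contains an eigenvalue. Since $\hat\lambda_{r+1}\le\lambda_*+o_P(1)$, the disc $\mathcal D_j$ contains only $\hat\lambda_j$, and $h(\hat\lambda_j)\ip{u_j}{\hat u_j}^2\ge c$ w.h.p. Taking $g(z)=z-\hat\rho$ and $v=u_j$ now gives $\hat\lambda_j-\hat\rho=O_P(n^{-1/2})$. Because $\lambda_j\hat m(\hat\rho)=-1$,
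\[
\frac1{F_j'(\hat\rho)}=-\frac{\hat m(\hat\rho)}{\hat\rho\,\hat m'(\hat\rho)}=\theta_j^2+O_P(n^{-1/2}).
\]
Here we used that $\hat m(z)/\{z\hat m'(z)\}$ has bounded derivative near $\rho_j$ w.h.p. In particular $\theta_j\ge c$ w.h.p., and \eqref{eq:residue} with $g=1$ becomes
\[
\ip{u_j}{\hat u_j}\ip{\hat u_j}v=\theta_j^2\ip{u_j}v+O_P(n^{-1/2}).
\]
The case $v=u_j$ gives $\ip{u_j}{\hat u_j}=\theta_j+O_P(n^{-1/2})$. Dividing by this factor completes the proof.
\end{proof}

\subsubsection*{Bulk eigenvectors}

The last lemma takes the place of isotropic delocalization. Its first step is a variational form of the Hellmann--Feynman principle, by which $\hat u^\top B\hat u$ is read off from the shift of an eigenvalue.

\begin{lemma}\label{lem:bulk}
Fix $j>r$, and let $\hat u_j'$ be an independent copy of $\hat u_j$. Then $\ip{\hat u_j}{\hat u_j'}=O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Deterministic test matrices.} We claim that
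\begin{equation}\label{eq:test}
\hat u_j^\top B\hat u_j=O_P(n^{-1/2})\quad\text{for deterministic $B$ with } 0\preceq B\preceq I,\ \tr B\le\sqrt n .
\end{equation}
By Lemmas~\ref{lem:upper} and~\ref{lem:spike}, there is a constant $0<\delta\le\min(1,\tau\lambda_+/2)$ such that $\hat\lambda_r\ge\hat\lambda_j+2\delta$ w.h.p. Consider a unit vector $x=t\hat u_j+v$ with $v\in\operatorname{span}(\hat u_1,\dots,\hat u_r)$. (If $r=0$, then $v=0$ and no gap is needed.) Since $x^\top Bx\ge\frac12t^2\hat u_j^\top B\hat u_j-\|v\|^2$,
\[
x^\top(S+\delta B)x\ \ge\ t^2\Bigl(\hat\lambda_j+\frac\delta2\hat u_j^\top B\hat u_j\Bigr)+\|v\|^2(\hat\lambda_r-\delta)
\ \ge\ \hat\lambda_j+\frac\delta2\hat u_j^\top B\hat u_j .
\]
These vectors fill the unit sphere of a space of dimension $r+1$. By the min--max principle,
\[
\frac\delta2\hat u_j^\top B\hat u_j\le\mu_{r+1}(S+\delta B)-\hat\lambda_j ,
\]
and \eqref{eq:test} follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

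\smallskip\noindent
\textbf{Step 2: Choice of the test matrix.} Let $M=\E\,\hat u_j\hat u_j^\top$, which has trace one. Let $Q$ be its spectral projection for $[n^{-1/2},\infty)$, and put
\[
B=Q+\sqrt n\,(I-Q)M .
\]
Then $Q\preceq B\preceq I$ and $B\preceq\sqrt nM$, so \eqref{eq:test} applies to both $\hat u_j$ and $\hat u_j'$. Hence
\begin{gather*}
|\hat u_j^\top Q\hat u_j'|\le(\hat u_j^\top B\hat u_j)^{1/2}(\hat u_j'^{\top}B\hat u_j')^{1/2}=O_P(n^{-1/2}),\\
\E\bigl[\{\hat u_j^\top(I-Q)\hat u_j'\}^2\bigm|\hat u_j\bigr]=\hat u_j^\top(I-Q)M\hat u_j\le n^{-1/2}\hat u_j^\top B\hat u_j=O_P(n^{-1}).
\end{gather*}
The conditional Markov inequality gives $\hat u_j^\top(I-Q)\hat u_j'=O_P(n^{-1/2})$. Adding the two parts proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

All sample sizes are of the same order $n$. Consider two independent samples, possibly from different sources, and mark the second by primes. For spike indices $j$ and $l$, apply Lemma~\ref{lem:spike} to the first sample with $v=\hat u_l'$, and to the second with $v=u_j$. This gives
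\begin{equation}\label{eq:cross}
|\ip{\hat u_j}{\hat u_l'}|=\theta_j\theta_l'\,|\ip{u_j}{u_l'}|+O_P(n^{-1/2}),\qquad \theta_j\theta_l'\ge c\ \text{ w.h.p.}
\end{equation}
In each split of source $k$, the two halves are independent and identically distributed. The number of splits is fixed. So \eqref{eq:cross} gives $\bar I_{k,j}\ge c$ w.h.p.\ for $j\le r_k$, while Lemma~\ref{lem:bulk} gives $\bar I_{k,j}=O_P(n^{-1/2})$ for $j=r_k+1,r_k+2$. W.h.p.\ the first $r_k$ averages therefore exceed $\varepsilon(n_k)$ and the next two fall below it. On this event $\hat r_k=r_k$. \qed

\subsection{Proof of Theorem~\ref{th2}}

By Theorem~\ref{th1}, w.h.p.\ $\hat r_k=r_k$ for all $k$. The factors in \eqref{eq:theta} then coincide with those of Lemma~\ref{lem:spike}. By \eqref{eq:cross}, for $j\le r_k$ and $l\le r_{k+1}$,
\[
\frac{|\ip{\hat u_{kj}}{\hat u_{k+1,l}}|}{\theta_{kj}\theta_{k+1,l}}=|\ip{u_{kj}}{u_{k+1,l}}|+O_P(n^{-1/2}).
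\]
There are finitely many triples $(k,j,l)$, so w.h.p.\ all the errors are smaller than $\gamma_n$ in modulus. By Assumption~\ref{a4}, the leading term equals $1$ if $u_{kj}=\pm u_{k+1,l}$, and otherwise it is at most $1-\eta<1-2\gamma_n$ for large $n$. Hence w.h.p.\ a tuple satisfies \eqref{eq:match} exactly when it is a common feature. On this event $\hat r_{\mathrm s}=r_{\mathrm s}$ and $\widehat{\mathcal A}_k^{\mathrm s}=\mathcal A_k^{\mathrm s}$ for every $k$. \qed

\end{document}
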